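\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[english]{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Krein--\v{S}mulian property for $\bar L^0$-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drapeau, Jamneshan and Kupper proved that, for a dual pair $(X,Y)$ of Banach spaces, a proper convex function $f\colon X\to\bar L^0$ has a Fenchel--Moreau representation over $L^0(Y)$ exactly when it is stable lower semi-continuous. We determine when this property can be tested on balls, as in the Krein--\v{S}mulian theorem. Suppose that the underlying measure is not purely atomic, and that one of the two spaces is separable or is the dual of the other. Then balls suffice for all convex functions if and only if $X^\ast$ has the Radon--Nikod\'ym property and $Y=X^\ast$. They suffice for all even convex functions if and only if $X^\ast$ has the Radon--Nikod\'ym property and $\dim X^\ast/Y<\infty$. For weak$^\ast$ topologies these conditions are reflexivity and quasi-reflexivity. We also construct an $L^0$-valued coherent risk measure on $L^\infty$ which has the Fatou property but dominates no kernel operator.
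\end{abstract}

\maketitle

\section{Introduction}

This article asks whether vector-valued Fenchel--Moreau duality can be verified on bounded sets.
Fix a $\sigma$-finite measure space $(\Omega,\mathcal F,\mu)$ and a dual pair $(X,Y,\langle\cdot,\cdot\rangle)$ of Banach spaces.
Drapeau, Jamneshan and Kupper \cite{DJK} showed that a proper convex function $f\colon X\to\bar L^0$ satisfies
\begin{equation}\label{eq:rep}
f(x)=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-f^\ast(y)\},\qquad f^\ast(y):=\sup_{x\in X}\{\langle x,y\rangle-f(x)\},
\end{equation}
if and only if it is $\sigma_s$-lower semi-continuous. This is a condition on stable nets of step functions, and the nets may be unbounded.
For a scalar convex function on $X=Y^\ast$, the Krein--\v{S}mulian theorem reduces lower semi-continuity to balls, and this is how dual representations are usually obtained in practice.
The same reduction for $\bar L^0$-valued functions would mean, for separable $Y$, that \eqref{eq:rep} follows from a Fatou property along ordinary sequences.

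We show that the reduction is rarely possible.
Let $\mu$ be not purely atomic, and let one of $X,Y$ be separable or the dual of the other. By Theorem \ref{t:main}, $\sigma_s$-lower semi-continuity on balls implies \eqref{eq:rep}
\begin{itemize}
\item for all proper convex functions if and only if $X^\ast$ has the Radon--Nikod\'ym property (RNP) and $Y=X^\ast$;
\item for all even proper convex functions if and only if $X^\ast$ has the RNP and $Y$ has finite codimension in $X^\ast$.
\end{itemize}
In the classical situation $X=Y^\ast$, these statements characterize reflexive and quasi-reflexive spaces.
The counterexamples are finite-valued and sublinear. For atomless $\mu$, the one for the first statement has conjugate identically $+\infty$.

For $(L^\infty(\nu),L^1(\nu))$ two classical theorems suggest a positive answer at least for risk measures.
Suppose that $f(x)\le\liminf_n f(x_n)$ almost everywhere whenever $(x_n)$ is bounded and converges to $x$ in measure.
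Then \eqref{eq:rep} holds if $f$ is linear, by Bukhvalov's criterion for kernel operators \cite{Bukhvalov}, and also if $f$ is a scalar coherent risk measure, by Delbaen's theorem \cite{Delbaen}.
Theorem \ref{t:risk} shows that the common generalization to $L^0$-valued risk measures holds if and only if $\mu$ or $\nu$ is purely atomic.

The counterexamples rest on random vectors $\eta_n\in L^0(Y)$ which have large norm, although $\langle x,\eta_n\rangle\to0$ almost everywhere for each fixed $x\in X$.
We add them to small vectors $y_n$ and consider
\[
h(x)=\sum_{j}\ \sup_{n\in N_j}\langle x,y_n+\eta_n\rangle ,
\]
where $(N_j)$ is a partition of $\mathbb N$.
For $x\in X$ the $j$-th term is at least $-2^{-j}\|x\|$, which gives lower semi-continuity on balls.
Step functions adapted to the $\eta_n$ can make the $j$-th term close to $-1$ while being weakly close to $0$, and this rules out a global affine minorant.

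Krein--\v{S}mulian theorems are available in $L^0$-modules, see Zapata \cite{Zapata}. They assume closedness at all points of the dual module, whereas our hypothesis concerns only the points of $X$.
Gao, Leung and Xanthos \cite{GLX} found scalar coherent risk measures with the Fatou property and without dual representation, on pairs of Orlicz spaces for which the scalar Krein--\v{S}mulian property already fails. Our counterexamples also cover the pairs $(Y^\ast,Y)$ and $(X,X^\ast)$, where the scalar property holds.
The closest work in Banach space theory is that of Ostrovskii \cite{Ostrovskii}, continued in \cite{Silber,Ostrovskii2}. There, reflexivity and quasi-reflexivity decide whether the weak$^\ast$ closure of a convex, respectively absolutely convex, set is reached by taking bounded limits once. That dichotomy suggested ours. The sets constructed there are, however, not closed under bounded limits, and by the Krein--\v{S}mulian theorem they cannot be. The vectors $\eta_n$ remove this obstruction.

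Section \ref{s:balls} describes lower semi-continuity on balls and contains the basic construction.
The characterization is proved in Section \ref{s:main}, and risk measures are treated in Section \ref{s:risk}.

\section{Stable lower semi-continuity on balls}\label{s:balls}

\subsection{Preliminaries}
Passing to an equivalent measure, we assume that $\mu$ is a probability measure.
We write $L^0$ and $\bar L^0$ for the classes of measurable functions with values in $\mathbb R$ and $[-\infty,+\infty]$, and $L^0(Z)$ for the classes of strongly measurable functions with values in a real Banach space $Z$.
Relations between them hold almost everywhere (a.e.). Suprema and infima are essential ones, so they are attained along countable subfamilies.
A \emph{step function} has countably many values, and a \emph{simple} function finitely many.
A function $f\colon X\to\bar L^0$ acts on step functions by $f_s(\sum_k x_k1_{A_k}):=\sum_k f(x_k)1_{A_k}$. It is \emph{proper} if $f(x)>-\infty$ for all $x$ and $f(\bar x)\in L^0$ for some $\bar x$.

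As in \cite{DJK}, the dual pair satisfies $|\langle x,y\rangle|\le\|x\|\|y\|$ and has weakly closed unit balls. The closed unit ball of $X$ is denoted by $B$.
We regard $Y$ as a linear subspace of $X^\ast$. If this subspace is closed, the norms of $Y$ and $X^\ast$ are equivalent on it, and we always use the latter.
Since $B$ is $\sigma(X,Y)$-closed, $Y$ is then $1$-norming and \emph{Helly's lemma} applies: for $z\in X^\ast$, $r>\|z\|$ and a finite set $G\subset X$, some $y\in Y$ with $\|y\|\le r$ agrees with $z$ on $G$. We use the same lemma for $X\subset X^{\ast\ast}$.

Recall that $X^\ast$ has the RNP if and only if every separable subspace of $X$ has a separable dual \cite{DU,Stegall}.
We also use the following fact without further mention. If $y\in L^0(X^\ast)$ and an inequality $\langle x,y\rangle\le c$ holds a.e.\ for each $x$ in a set $C\subset X$, then the null set can be chosen independently of $x$. Indeed, $y$ takes its values in a separable subspace, and $C$ is separable for pointwise convergence on that subspace.

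The stable topology $\sigma_s$ and stable nets are defined in \cite[Section 2]{DJK}. A function $f\colon X\to\bar L^0$ is \emph{$\sigma_s$-lower semi-continuous} if $f(x)\le\liminf_\alpha f_s(x_\alpha)$ for all stable nets of step functions with $\sigma_s$-limit $x\in X$. We need only two facts about this notion.
First, the set of all $z\in L^0(X)$ with $|\langle z-x,y_k\rangle|\le r$ for $k\le n$, where $y_1,\dots,y_n\in Y$ and $r>0$, is a $\sigma_s$-neighborhood of $x$.
Second, a proper convex function is $\sigma_s$-lower semi-continuous if and only if it satisfies \eqref{eq:rep}, see \cite[Theorem 3.2]{DJK}.

A \emph{minorant of $f$ on $C\subset X$} is a function $\ell=\langle\cdot,y\rangle-b$, with \emph{slope} $y\in L^0(Y)$ and $b\in L^0$, such that $\ell(x)\le f(x)$ for all $x\in C$. If $C$ is not specified, then $C=X$.
Minorants can be pasted along countable partitions of $\Omega$. Hence \eqref{eq:rep} says that $f$ is the supremum of its minorants, or equivalently that for all $x\in X$ and $a\in L^0$ with $a<f(x)$ there is a minorant with $\ell(x)>a$.

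\subsection{Bounded stable lower semi-continuity}
For $R>0$ let $f_R$ be equal to $f$ on $RB$ and to $+\infty$ elsewhere.

\begin{definition}
A proper convex function $f\colon X\to\bar L^0$ is \emph{boundedly $\sigma_s$-lower semi-continuous} if $f_R$ is $\sigma_s$-lower semi-continuous for all sufficiently large $R$.
\end{definition}

\begin{proposition}\label{p:fatou}
For a proper convex function $f\colon X\to\bar L^0$ consider the following properties.
\begin{itemize}
\item[(i)] $f$ is boundedly $\sigma_s$-lower semi-continuous.
\item[(ii)] For each $R>0$, $f$ agrees on $RB$ with the supremum of its minorants on $RB$.
\item[(iii)] $f(x)\le\liminf_nf(x_n)$ for every bounded sequence $(x_n)$ in $X$ with $\sigma(X,Y)$-limit $x$.
\end{itemize}
Then $(i)\Leftrightarrow(ii)\Rightarrow(iii)$. If $Y$ is separable, all three are equivalent.
\end{proposition}

\begin{proof}
$(i)\Leftrightarrow(ii)$: The minorants of $f_R$ are the minorants of $f$ on $RB$. If there is at least one, their supremum is $+\infty$ at each $x\notin RB$, since we may add large multiples of an affine function which strictly separates $x$ from $RB$. So both properties say that $f_R$ is the supremum of its minorants for all large $R$.

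$(ii)\Rightarrow(iii)$: Every minorant satisfies $\ell(x_n)\to\ell(x)$ a.e.

$(iii)\Rightarrow(i)$: Let $(y_k)$ be dense in $Y$. Fix $R>0$ and $x\in X$, and put
\[
U_n:=\{z\in RB\colon|\langle z-x,y_k\rangle|\le 1/n\text{ for all }k\le n\},\qquad d_n:=\inf_{z\in U_n}f(z).
\]
Along a stable net of step functions converging to $x$, the lower limit of $(f_R)_s$ is at least $d_n$ for each $n$. It thus suffices to prove $f_R(x)\le\sup_nd_n$.
If $x\notin RB$, then $U_n$ is eventually empty.
Otherwise we use a device from the theory of kernel operators, cf.\ \cite{Bukhvalov,Schachermayer}. Choose non-empty finite sets $Z_n\subset U_n$ such that
\[
\arctan\min_{z\in Z_n}f(z)\le\arctan d_n+1/n
\]
outside a set of measure $2^{-n}$. Listing $Z_1,Z_2,\dots$ one after the other gives a bounded sequence with $\sigma(X,Y)$-limit $x$. Now (iii) and the Borel--Cantelli lemma yield $f(x)\le\sup_nd_n$.
\end{proof}

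\subsection{Construction result}
Fix a partition of $\mathbb N=\{1,2,\dots\}$ into infinite sets $N_1,N_2,\dots$. We construct counterexamples under each of the following conditions.
\begin{itemize}
\item[(a)] $Y$ is not closed in $X^\ast$.
\item[(b)] $Y$ is closed in $X^\ast$, and $X^\ast$ fails the RNP.
\item[(c)] $Y$ is a proper closed subspace of $X^\ast$, and $Y$ is separable or $X=Y^\ast$.
\end{itemize}
The first ingredient is a triangular system. Under (c) it is a variant of the constructions of James \cite{James} and of Davis and Johnson \cite{DavisJohnson}. Under (b) we obtain it from random branches of a dyadic tree.

\begin{lemma}\label{l:triangular}
Let $\mu$ be atomless and assume {\rm(b)} or {\rm(c)}. There are an infinite-dimensional $\sigma(Y,X)$-closed subspace $Y_0\subset Y$ and simple functions $s_n\colon\Omega\to X$ and $y_n\colon\Omega\to Y_0$ such that, for every $j$,
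\begin{itemize}
\item[(T1)] $\|y_n\|\le2^{-j}$ for $n\in N_j$,
\item[(T2)] $\langle s_k,y\rangle\to0$ a.e.\ as $k\to\infty$ in $N_j$, for each $y\in L^0(Y_0)$,
\item[(T3)] $\langle s_k,y_n\rangle\ge1_{N_j}(n)$ for $k\in N_j$ and $n\ge k$.
\end{itemize}
If {\rm(b)} holds or $\dim X^\ast/Y=\infty$, one can achieve equality in {\rm(T3)}.
\end{lemma}

\begin{proof}
In both cases $(s_k)_{k\in N_j}$ will be uniformly bounded for each $j$. By approximation with step functions, it is then enough to check (T2) for constant $y$.

{\it Case} (b). Let $X_0\subset X$ be a separable closed subspace with non-separable dual. For a dyadic interval $I\subset[0,1)$, let $H_I$ be the Haar function which is $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere.
Stegall's factorization theorem (\cite[Theorem 4]{Stegall}, see also \cite[Theorem 1.1]{Brooker}) provides a bounded family $(x_I)$ in $X_0$ and a bounded operator $V\colon X_0\to L^\infty[0,1)$ with $Vx_I=H_I$ for all $I$. After rescaling, $\|V\|=1$.

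Let $\tau_j\in L^0$ be uniformly distributed on $[2^{-j},2^{1-j})$. For $l\ge0$ let $I_{jl}$ be the dyadic interval of length $2^{-j-l}$ containing $\tau_j$, and put $d_{jl}:=H_{I_{jl}}(\tau_j)\,x_{I_{jl}}$. Then $Vd_{jl}$ equals $1$ on $I_{j,l+1}$ and vanishes outside $[2^{-j},2^{1-j})$. For $n\in N_j$ and $x\in X_0$ define
\[
s_n:=\frac{2^{j+1}}n\sum_{l=0}^{n-1}d_{jl},\qquad z_n(x):=\frac{2^{-j-1}}{|I_{jn}|}\int_{I_{jn}}Vx\,dt .
\]
Thus $\|z_n\|\le 2^{-j-1}$ for $n\in N_j$. Moreover, $z_n(s_k)=1_{N_j}(n)$ whenever $k\in N_j$ and $n\ge k$.
By the Hahn--Banach theorem and Helly's lemma, each of the finitely many values of $z_n$, $n\in N_j$, can be replaced by an element of $Y$ of norm at most $2^{-j}$ which agrees with it on all values of $s_1,\dots,s_n$. This defines $y_n$, and we take $Y_0:=Y$.
For $y\in Y$, the sequence $(\langle d_{jl},y\rangle)_{l\ge0}$ consists of uniformly bounded martingale differences. Its Ces\`aro means tend to $0$ a.e., which is (T2).

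{\it Case} (c). Here $s_n$ and $y_n$ are constant. Choose $\Psi_j\in X^\ast$, and $\chi_j\in X^{\ast\ast}$ vanishing on $Y$, such that $\chi_j(\Psi_j)=1$ and $\chi_j(\Psi_i)\ge0$ for all $i,j$. If $\dim X^\ast/Y=\infty$ we take a biorthogonal system, and otherwise the same pair for all $j$. Let $(e_n)$ be dense in $Y$ if $Y$ is separable, and let $e_n:=0$ if not.

Let $n\in N_j$, and suppose that $s_k,y_k$ have been chosen for $k<n$. If $n=\min N_j$, pick $y\in Y$ which agrees with $\Psi_j$ on $s_1,\dots,s_{n-1}$, and put $\Phi_j:=c_j(\Psi_j-y)$ with $c_j>0$ so small that $\|\Phi_j\|<2^{-j}$.
By Helly's lemma, choose $s_n\in X$ with $\|s_n\|\le2\|\chi_j\|/c_j$ which agrees with $\chi_j/c_j$ on $e_1,\dots,e_n$, on $y_1,\dots,y_{n-1}$ and on all $\Phi_i$ defined so far. Then choose $y_n\in Y$ with $\|y_n\|\le2^{-j}$ which agrees with $\Phi_j$ on $s_1,\dots,s_n$.

For $k\in N_j$ and $n\in N_i$ with $n\ge k$ we get $\langle s_k,y_n\rangle=\Phi_i(s_k)$. This is $c_i\chi_j(\Psi_i)/c_j$ if $\min N_i\le k$ and $0$ otherwise, which proves (T3) and the claim about equality.
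Let $Y_0$ be the norm-closed span of all $e_n$ and $y_n$. It is $\sigma(Y,X)$-closed, because $Y_0=Y$ or $X=Y^\ast$.
As $s_k$ vanishes on $e_n$ and $y_n$ for $n<k$, (T2) holds. Together with $\langle s_n,y_n\rangle=1$, this also shows that the $y_n$ are linearly independent.
\end{proof}

\begin{theorem}\label{t:construction}
Let $\mu$ be atomless and assume {\rm(a)}, {\rm(b)} or {\rm(c)}. Then there is a sublinear, boundedly $\sigma_s$-lower semi-continuous function $h\colon X\to L^0$ with $h^\ast(y)=+\infty$ a.e.\ for every $y\in L^0(Y)$.

If {\rm(a)} or {\rm(b)} holds, or if $\dim X^\ast/Y=\infty$, then $h$ can be chosen such that the boundedly $\sigma_s$-lower semi-continuous seminorm $q(x):=\max\{h(x),h(-x)\}$ is not $\sigma_s$-lower semi-continuous.
\end{theorem}

\begin{proof}
Under (a), let $h$ be an element of the closure of $Y$ in $X^\ast$ which is not in $Y$. The functions $\langle\cdot,y\rangle-R\|h-y\|_{X^\ast}$, $y\in Y$, are minorants on $RB$ with supremum $h$. On the set where $h^\ast(y)<\infty$ we have $y=h$, so this set is null. The slope of a minorant of $q=|h|$ vanishes on $\ker h$. It is therefore a multiple of $h$ with values in $Y$, hence zero. So all minorants of $q$ are non-positive, although $q\ne0$.

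From now on assume (b) or (c), and take $Y_0$, $(s_n)$ and $(y_n)$ from Lemma \ref{l:triangular}.

{\it Step 1.} The conclusions of the lemma persist if $(s_n,y_n)$ is replaced by $(s_{r_n},y_{r_n})$, where $r_1<r_2<\cdots$ and $r_n$ lies in the same set $N_j$ as $n$. We claim that, after such a replacement, there are simple functions $\eta_n\colon\Omega\to Y_0$ and $v_n\colon\Omega\to X$ such that, with $w_n:=y_n+\eta_n$,
\begin{gather}
\|v_n\|\le2^{-n},\qquad\int|\langle x,\eta_n\rangle|\,d\mu\le2^{-n}\|x\|\quad\text{for all }x\in X,\label{eq:small}\\
\langle v_k,\eta_n\rangle=\delta_{kn}\quad\text{for all }k,n,\qquad\langle s_k,\eta_n\rangle=0\quad\text{for }k\le n,\label{eq:biorth}\\
\sum_{n<k}|\langle s_k,w_n\rangle|\to0\quad\text{a.e.\ as }k\to\infty.\label{eq:past}
\end{gather}
At stage $n$, use (T2) to choose $r_n$ so that $\sum_{l<n}|\langle s_{r_n},w_l\rangle|\le1/n$ outside a set of measure $2^{-n}$. This will give \eqref{eq:past}.

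Let $E$ be the finite-dimensional span of the values of $\eta_1,\dots,\eta_{n-1}$. Choose a finite set $G\subset B$ with $\|z\|\le2\max_{x\in G}|\langle x,z\rangle|$ for all $z\in E$. Let $Z$ consist of the elements of $Y_0$ which vanish on $G$ and on all values of $s_{r_1},\dots,s_{r_n},v_1,\dots,v_{n-1}$.
For a unit vector $e\in Z$ and $z\in E$ we have $\|z\|\le2\|e-z\|$, and so $1\le3\|e-z\|$, as in Mazur's construction of basic sequences. By the Hahn--Banach theorem and Helly's lemma, there is $e'\in4B$ which vanishes on $E$ and satisfies $\langle e',e\rangle=1$.

Put $M:=4^{2n+3}$. Since $Z$ is infinite-dimensional, Dvoretzky's theorem gives unit vectors $e_1,\dots,e_M\in Z$ with $\|\sum_it_ie_i\|\le2(\sum_it_i^2)^{1/2}$ for all $t\in\mathbb R^M$. Consequently $\sum_i|\langle x,e_i\rangle|\le2\sqrt M\|x\|$. Split $\Omega$ into sets $A_1,\dots,A_M$ of equal measure, and define
\[
\eta_n:=2^{n+2}\sum_{i=1}^Me_i1_{A_i},\qquad v_n:=2^{-n-2}\sum_{i=1}^Me_i'1_{A_i}.
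\]
Then \eqref{eq:small} and \eqref{eq:biorth} hold.

{\it Step 2.} For $x\in X$ define
\[
g_j(x):=\sup_{n\in N_j}\langle x,w_n\rangle,\qquad h(x):=\sum_{j=1}^\infty g_j(x).
\]
By \eqref{eq:small}, $\sum_n|\langle x,\eta_n\rangle|$ is finite a.e. Together with (T1) this gives
\[
-2^{-j}\|x\|\le g_j(x)\le2^{-j}\|x\|+\sum_{n\in N_j}|\langle x,\eta_n\rangle|,
\]
where the lower bound comes from letting $n\to\infty$ in $N_j$. So the series converges absolutely a.e., and $h\colon X\to L^0$ is sublinear.
By the lower bound, each function
\[
\langle\cdot,w_{n_1}+\dots+w_{n_J}\rangle-2^{-J}R,\qquad n_1\in N_1,\dots,n_J\in N_J,
\]
is a minorant of $h$ on $RB$. For fixed $J$ their supremum is $\sum_{j\le J}g_j-2^{-J}R$, which tends to $h$. By Proposition \ref{p:fatou}, $h$ and $q$ are boundedly $\sigma_s$-lower semi-continuous.

{\it Step 3.} We show that $h^\ast\equiv+\infty$. For $k\in N_j$ define the simple functions
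\[
\xi_k:=\sum_{n\in N_j,\,n<k}v_n,\qquad u_k:=s_k+\xi_k,\qquad\varepsilon_k:=\|\xi_k\|+\sum_{n<k}|\langle s_k,w_n\rangle|.
\]
We have $\|\xi_k\|\le2^{1-\min N_j}$. Let first $k\to\infty$ in $N_j$ and then $j\to\infty$. From (T2) and \eqref{eq:past} we obtain
\begin{equation}\label{eq:null}
\inf_{k}\big(\varepsilon_k+|\langle u_k,y\rangle|\big)=0\quad\text{for all }y\in L^0(Y_0).
\end{equation}
For $k\in N_j$ put $\gamma_{kn}:=1_{N_j}(n)$ if $n<k$, and $\gamma_{kn}:=\langle s_k,y_n\rangle$ if $n\ge k$. By \eqref{eq:biorth},
\[
\langle u_k,w_n\rangle-\gamma_{kn}=\langle\xi_k,y_n\rangle+1_{\{n<k\}}\langle s_k,w_n\rangle ,
\]
so that (T1) yields
\begin{equation}\label{eq:error}
\sum_{i=1}^\infty\ \sup_{n\in N_i}|\langle u_k,w_n\rangle-\gamma_{kn}|\le\varepsilon_k.
\end{equation}
The formula defining $h$ remains valid for $h_s$, and $\gamma_{kn}\ge1_{N_j}(n)$ by (T3). Hence $h_s(-u_k)\le-1+\varepsilon_k$.

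Let $y\in L^0(Y)$ and $A:=\{h^\ast(y)<\infty\}$. The function $h$ vanishes on the annihilator of $Y_0$ in $X$. Therefore $y$ vanishes on this subspace a.e.\ on $A$, and $y1_A\in L^0(Y_0)$ because $Y_0$ is $\sigma(Y,X)$-closed. For all $t>0$ and all $k$,
\[
h^\ast(y)\ge\langle-tu_k,y\rangle-h_s(-tu_k)\ge t\big(1-\varepsilon_k-\langle u_k,y\rangle\big).
\]
By \eqref{eq:null} we get $h^\ast(y)\ge t$ on $A$ for every $t$, so $\mu(A)=0$.

{\it Step 4.} Suppose that equality holds in (T3). Then $\gamma_{kn}=1_{N_j}(n)$ for $k\in N_j$ and all $n$, and \eqref{eq:error} gives
\[
|h_s(x+tu_k)-h_s(x)-t|\le|t|\varepsilon_k
\]
for all step functions $x$ and all $t\in\mathbb R$. It follows that $q_s(u_l)\ge1-\varepsilon_l$ and $q_s(u_l-u_k)\le\varepsilon_l+\varepsilon_k$ for all $k,l$.
Let $\ell$ be a minorant of $q$ with slope $y$. As in Step 3, $y\in L^0(Y_0)$. Since
\[
\ell(u_l)=\ell(u_l-u_k)+\langle u_k,y\rangle\le\varepsilon_l+\varepsilon_k+\langle u_k,y\rangle
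\]
for all $k$, \eqref{eq:null} implies $\ell(u_l)\le\varepsilon_l$. If $q$ were the supremum of its minorants, we would get $1-\varepsilon_l\le\varepsilon_l$ for every $l$, contradicting \eqref{eq:null}.
\end{proof}

\section{A Krein--\v{S}mulian type theorem for vector-valued functions}\label{s:main}

The positive results rest on a sandwich lemma and on an elementary estimate. If $g\colon X\to\bar L^0$ is proper convex, $g(0)\in L^0$ and $g\ge0$ on $RB$, then
\begin{equation}\label{eq:cone}
g(x)\ge-\frac{g(0)}R\|x\|\quad\text{for all }x\in X.
\end{equation}
Indeed, for $\|x\|>R$ and $t:=R/\|x\|$ we have $0\le g(tx)\le tg(x)+g(0)$.

\begin{lemma}\label{l:sandwich}
Let $X^\ast$ have the RNP, let $g\colon X\to\bar L^0$ be proper convex, and let $0\le c\in L^0$ satisfy $g(x)\ge-c\|x\|$ for all $x\in X$. Then there is $w\in L^0(X^\ast)$ with $\|w\|\le c$ and $\langle x,w\rangle\le g(x)$ for all $x\in X$.
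\end{lemma}

\begin{proof}
Put $p(x):=\inf\{tg(z)+c\|x-tz\|\colon t>0,\ z\in X\}$. Then $p\le g$, and $p(x)\ge-c\|x\|$ by the triangle inequality. Taking $z$ with $g(z)\in L^0$ and letting $t\downarrow0$ gives $p(x)\le c\|x\|$. Since $g$ is convex, $p\colon X\to L^0$ is sublinear.
The vector lattice $L^0$ is Dedekind complete, so the Hahn--Banach--Kantorovich theorem \cite{AB} gives a linear map $T\colon X\to L^0$ with $T\le p$. In particular $|Tx|\le c\|x\|$.

The formula $m(A)(x):=\int_ATx/(1+c)\,d\mu$ defines an $X^\ast$-valued measure with $\|m(A)\|\le\mu(A)$. Let $w$ be its density multiplied by $1+c$. Then $\langle x,w\rangle=Tx$ for every $x$, and hence $\|w\|\le c$.
\end{proof}

Combining the lemma with the construction of Section \ref{s:balls} gives the characterization.

\begin{theorem}\label{t:main}
Suppose that $\mu$ is not purely atomic, and that one of the spaces $X,Y$ is separable or is the dual of the other.
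\begin{itemize}
\item[(i)] Every proper convex, boundedly $\sigma_s$-lower semi-continuous function $f\colon X\to\bar L^0$ satisfies \eqref{eq:rep} if and only if $X^\ast$ has the RNP and $Y=X^\ast$.
\item[(ii)] Every even, proper convex, boundedly $\sigma_s$-lower semi-continuous function $f\colon X\to\bar L^0$ satisfies \eqref{eq:rep} if and only if $X^\ast$ has the RNP and $\dim X^\ast/Y<\infty$.
\end{itemize}
When the condition fails, there is an $L^0$-valued counterexample which is sublinear in {\rm(i)} and a seminorm in {\rm(ii)}.
\end{theorem}

\begin{proof}
{\it Step 1.} We show that the conditions are necessary. Suppose that neither (a) nor (b) holds and that $Y\ne X^\ast$. If $X$ is separable, then so are $X^\ast$ and its closed subspace $Y$. Thus the hypothesis on the pair gives (c).
So whenever the condition in (i) or (ii) fails, the corresponding part of Theorem \ref{t:construction} applies on the atomless part of $\Omega$. Extend the resulting function by $0$ on the atoms.

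{\it Step 2.} Let $X^\ast$ have the RNP, and let $f$ be proper convex and boundedly $\sigma_s$-lower semi-continuous. We show that $f$ is a supremum of affine functions with slopes in $L^0(X^\ast)$. For $Y=X^\ast$ this proves (i).

Fix $\bar x$ with $f(\bar x)\in L^0$, a point $x_0\in X$, and $a\in L^0$ with $a<f(x_0)$. Put $R:=\|x_0-\bar x\|+1$. By Proposition \ref{p:fatou}, there is a minorant $\ell$ on $\bar x+RB$ with $\ell(x_0)>a$. Let $g:=f-\ell$.
For $x\notin\bar x+RB$ we have $\|x-x_0\|\ge1$, and therefore $\|x-\bar x\|\le R\|x-x_0\|$. By \eqref{eq:cone}, applied to $g(\bar x+\cdot)$, such $x$ satisfy
\[
g(x)\ge-g(\bar x)\|x-x_0\| .
\]
The same is true on $\bar x+RB$, where $g\ge0$. Lemma \ref{l:sandwich}, applied to $g(x_0+\cdot)$, gives $w\in L^0(X^\ast)$ with $\ell+\langle\cdot-x_0,w\rangle\le f$. The left-hand side exceeds $a$ at $x_0$.

{\it Step 3.} Assume in addition that $f$ is even and $\dim X^\ast/Y<\infty$. What follows is a counterpart, by a dual argument, of \cite[Theorem 3]{Ostrovskii}. As an operator range of finite codimension, $Y$ is closed in $X^\ast$. Since $f(0)\in L^0$ is the minimum of $f$, we may assume $f\ge f(0)=0$.

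Fix $x_0\in X$ and $a\in L^0$ with $a<f(x_0)$. We have to show that the supremum of the minorants of $f$ is at least $a$ at $x_0$.
Because $0$ is a minorant, we may treat the members of any countable cover of $\Omega$ separately, and we may assume $a>0$.
Some minorant on a ball $RB\ni x_0$ exceeds $a$ at $x_0$. Hence the sets $\{f(\theta x_0)>a\}$, $\theta\in\mathbb Q\cap(0,1)$, cover $\Omega$, and we may assume $a<f(\theta x_0)$ for one such $\theta$.

For each integer $n>\|x_0\|$, take a minorant $\ell=\langle\cdot,y\rangle-b$ on $nB$ with $\ell(\theta x_0)>a$. Then $b\ge0$ and $\theta\ell(x_0)>a+(1-\theta)b$. Multiplying $\ell$ by $a/\ell(x_0)\in(0,1)$, we obtain a minorant $\ell_n=\langle\cdot,y_n\rangle-b_n$ on $nB$ with
\[
\ell_n(x_0)=a,\qquad0\le b_n\le K:=a/(1-\theta).
\]
Apply \eqref{eq:cone} and Lemma \ref{l:sandwich} to $f-\ell_n$. This gives $w_n\in L^0(X^\ast)$ with $\|w_n\|\le K/n$ such that $z_n:=y_n+w_n$ satisfies $\langle\cdot,z_n\rangle-b_n\le f$ on $X$. As $f$ is even,
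\begin{equation}\label{eq:even}
|\langle x,z_n\rangle|-b_n\le f(x)\quad\text{for all }x\in X.
\end{equation}

Let $\pi\colon X^\ast\to X^\ast/Y$ be the quotient map. Then $\pi z_n=\pi w_n\to0$ a.e.
After a further countable decomposition of $\Omega$, there is a fixed finite set $\Gamma$ of indices, possibly empty, such that $(\pi z_k(\omega))_{k\in\Gamma}$ is a basis of the span of all $\pi z_n(\omega)$ for almost every $\omega$.
Write $\pi z_n=\sum_{k\in\Gamma}\lambda_{nk}\pi z_k$ with $\lambda_{nk}\in L^0$. Then $\Lambda_n:=\sum_{k\in\Gamma}|\lambda_{nk}|\to0$ a.e. Define
\[
\tilde\ell_n(x):=\frac1{1+\Lambda_n}\Big(\langle x,z_n\rangle-b_n-\sum_{k\in\Gamma}\big(\lambda_{nk}\langle x,z_k\rangle+|\lambda_{nk}|b_k\big)\Big).
\]
The slope of $\tilde\ell_n$ is annihilated by $\pi$, so it belongs to $L^0(Y)$. By \eqref{eq:even}, $\tilde\ell_n\le f$ on $X$. Finally $\tilde\ell_n(x_0)\to a$ a.e., which proves (ii).
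\end{proof}

\begin{corollary}
Let $X=Y^\ast$, and let $\mu$ be not purely atomic. Bounded $\sigma_s$-lower semi-continuity implies $\sigma_s$-lower semi-continuity for all proper convex functions if and only if $Y$ is reflexive. It does so for all even proper convex functions if and only if $Y$ is quasi-reflexive, that is, $\dim Y^{\ast\ast}/Y<\infty$.
\end{corollary}

\begin{proof}
If $Y$ is quasi-reflexive, then so is every closed subspace of $X$. The separable ones have separable biduals, and hence separable duals. Thus $X^\ast$ has the RNP, and Theorem \ref{t:main} gives both claims.
\end{proof}

For example, balls suffice for $(c_0,\ell^1)$. They do not suffice even for seminorms on the pairs $(\ell^1,c_0)$, $(\ell^1,\ell^\infty)$, $(\ell^\infty,\ell^1)$ and $(C[0,1],C[0,1]^\ast)$. If $Y$ is the James space and $X=Y^\ast$, they suffice for seminorms but not for sublinear functions.

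\begin{remark}
The sufficiency of the conditions in Theorem \ref{t:main}, and the necessity of the RNP, were proved for every dual pair. The hypothesis on the pair can nevertheless not be omitted. Take $X=C[0,\omega_1]$ and $Y=\ell^1[0,\omega_1)$, a hyperplane in the space $X^\ast=\ell^1[0,\omega_1]$, which has the RNP. We show that every proper convex, boundedly $\sigma_s$-lower semi-continuous $f$ satisfies \eqref{eq:rep}.

Let $(P_\alpha x)(\beta):=x(\min\{\alpha,\beta\})$. Given $x_0\in X$, choose $\alpha_0<\omega_1$ with $P_{\alpha_0}x_0=x_0$. For large integers $R$ and for $L\in\mathbb N$ put
\[
f_{R,L}(x):=\sup\{\langle x,y\rangle-f_R^\ast(y)\colon y\in L^0(Y),\ \|y\|\le L\},
\]
so that $f_R=\sup_Lf_{R,L}$ and $f_{R,L}(x)\le f_{R,L}(x')+L\|x-x'\|$.
Given $\alpha_n$, let $D_n$ be countable and dense in $P_{\alpha_n}X$. The suprema $f_{R,L}(d)$ with $d\in D_n$ are all attained along countably many $y$. These take values in $\ell^1[0,\alpha_{n+1}]$ for some countable $\alpha_{n+1}>\alpha_n$.

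Let $\delta:=\sup_n\alpha_n$. The selected $y$ satisfy $\langle P_\delta x,y\rangle=\langle x,y\rangle$. Hence $f_{R,L}(d)\le f(x)+L\|d-P_\delta x\|$ for $x\in RB$ and $d\in\bigcup_nD_n$. This union is dense in $P_\delta X$, so $f\circ P_\delta\le f$.
If $\ell\le f$ is one of the affine functions from Step 2 of the proof of Theorem \ref{t:main}, then $\ell\circ P_\delta\le f$ has its slope in $L^0(Y)$ and takes the same value at $x_0$.
\end{remark}

\section{Risk measures with the Fatou property}\label{s:risk}

Let $(S,\mathcal S,\nu)$ be a probability space, and consider the pair $(L^\infty(\nu),L^1(\nu))$. The maps $\langle\cdot,y\rangle$ with $y\in L^0(L^1(\nu))$ are the kernel operators from $L^\infty(\nu)$ to $L^0$.

\begin{definition}
A \emph{convex risk measure} is an increasing convex function $\rho\colon L^\infty(\nu)\to L^0$ with $\rho(x+t)=\rho(x)+t$ for all $t\in\mathbb R$. It is \emph{coherent} if it is also positively homogeneous. It has the \emph{Fatou property} if $\rho(x)\le\liminf_n\rho(x_n)$ a.e.\ whenever $(x_n)$ is bounded and converges to $x$ in $\nu$-measure.
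\end{definition}

Convergence in measure is the appropriate requirement here. With a.e.\ convergence in its place, the identity of $L^\infty[0,1]$ would have the Fatou property, although it is not a kernel operator.

Risk measures satisfy $|\rho(x)-\rho(x')|\le\|x-x'\|$. For such functions there is a positive result beyond Theorem \ref{t:main}.

\begin{lemma}\label{l:lipschitz}
Let $Y$ be a Banach space with the RNP and $X=Y^\ast$. If $f\colon X\to L^0$ is convex and boundedly $\sigma_s$-lower semi-continuous, and $|f(x)-f(x')|\le\|x-x'\|$ for all $x,x'\in X$, then $f$ satisfies \eqref{eq:rep}.
\end{lemma}

\begin{proof}
Assume $f(0)=0$, and put $\varphi_A(x):=\int_Af(x)\,d\mu$ for $A\in\mathcal F$.
For $x\in RB$ and $0<\varepsilon<1$, take a minorant $\ell=\langle\cdot,y\rangle-b$ on $(R+1)B$ with $\ell(x)>f(x)-\varepsilon$. Comparing $\ell$ and $f$ on $x+B$ shows that $\|y\|\le2$, and then $b$ is bounded as well. Integrating $\ell$ over $A$, we see that $\varphi_A$ is weak$^\ast$ lower semi-continuous on balls. By the classical Krein--\v{S}mulian theorem, it is so on $X$.

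Since $Y$ has the RNP, every continuous, weak$^\ast$ lower semi-continuous convex function on $X$ is Fr\'echet differentiable on a dense set \cite{Collier}. Let $x_0$ be a point of Fr\'echet differentiability of $\varphi_\Omega$.
In $\varphi_\Omega=\varphi_A+\varphi_{\Omega\setminus A}$ both summands have non-negative second differences, so each $\varphi_A$ is Fr\'echet differentiable at $x_0$. Its derivative $m(A)$ lies in $Y$, being the norm limit of the slopes of weak$^\ast$ continuous affine functions below $\varphi_A$ whose values at $x_0$ tend to $\varphi_A(x_0)$.

The set function $m$ is additive and $\|m(A)\|\le\mu(A)$, so it has a density $y\in L^0(Y)$ with $\|y\|\le1$. The inequalities $\langle x-x_0,m(A)\rangle\le\varphi_A(x)-\varphi_A(x_0)$, $A\in\mathcal F$, show that $f(x_0)+\langle\cdot-x_0,y\rangle$ is a minorant of $f$. Its value at $x$ is at least $f(x)-2\|x-x_0\|$, and the points $x_0$ are dense.
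\end{proof}

For atomless $\nu$, a multiplicative version of the construction in Section \ref{s:balls} produces a counterexample in spite of the Lipschitz bound.

\begin{theorem}\label{t:risk}
Every convex risk measure $\rho\colon L^\infty(\nu)\to L^0$ with the Fatou property satisfies \eqref{eq:rep} if and only if $\mu$ or $\nu$ is purely atomic.

If $\mu$ and $\nu$ are atomless, there is a coherent risk measure $\rho$ which is boundedly $\sigma_s$-lower semi-continuous, has the Fatou property, and satisfies $\rho^\ast(y)=+\infty$ a.e.\ for every $y\in L^0(L^1(\nu))$.
\end{theorem}

\begin{proof}
If $\mu$ is purely atomic, apply the scalar theorem \cite{Delbaen,FS} on each atom. If $\nu$ is purely atomic, then $L^1(\nu)$ is separable and has the RNP, and weak$^\ast$ convergent sequences converge in measure. So Proposition \ref{p:fatou} and Lemma \ref{l:lipschitz} apply.
Now let $\mu$ and $\nu$ be atomless.

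{\it Step 1.} Choose independent $\sigma$-algebras $\mathcal S_1,\mathcal S_2,\ldots\subset\mathcal S$, on each of which $\nu$ is atomless. In $\mathcal S_j$ take sets $T_{j1}\supset T_{j2}\supset\cdots$ with $\nu(T_{jm})=1/m$, and put $\phi_{jm}:=m1_{T_{jm}}$.

Given $j,m\in\mathbb N$, let $p:=2^{-j-m}$ and $M:=p^{-2}$. Take independent sets $F_1,\dots,F_M\in\mathcal S_j$ of measure $p$, and split $\Omega$ into sets $A_1,\dots,A_M$ of equal measure. Define the random set $E_{jm}$ to be $F_i$ on $A_i$, and put $\eta_{jm}:=p^{-1}1_{E_{jm}}$.
The functions $p^{-1}1_{F_i}-1$ are orthogonal in $L^2(\nu)$, with squared norms at most $1/p$. Bessel's inequality gives
\[
\int\langle x,\eta_{jm}-1\rangle^2\,d\mu\le\frac{\|x\|^2}{Mp}=2^{-j-m}\|x\|^2.
\]
Hence, for every $x\in L^\infty(\nu)$, and then for every simple function $x\colon\Omega\to L^\infty(\nu)$,
\begin{equation}\label{eq:mean}
\langle x,\eta_{jm}\rangle\to\langle x,1\rangle\quad\text{a.e.\ as }m\to\infty.
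\end{equation}

{\it Step 2.} Put $w_{jm}:=(1-2^{-j})\eta_{jm}+2^{-j}\phi_{jm}$, and let $W_J$ be the countable set of all products $w_{1m_1}\cdots w_{Jm_J}$. Its elements are simple functions on $\Omega$. By independence, their values are bounded probability densities on $S$. Therefore
\[
\rho_J(x):=\sup_{w\in W_J}\langle x,w\rangle
\]
is a coherent risk measure. For $J\ge2$ and $w\in W_{J-1}$, the values of $w\eta_{Jm}$ and $w\phi_{Jm}$ are also probability densities, so
\[
\rho_J(x)\ge\langle x,w\,w_{Jm}\rangle\ge\langle xw,\eta_{Jm}\rangle-2^{1-J}\|x\|.
\]
By \eqref{eq:mean}, it follows that $\rho_J(x)\ge\rho_{J-1}(x)-2^{1-J}\|x\|$. Thus $\rho_J(x)-2^{1-J}\|x\|$ is increasing in $J$ and bounded, and $\rho(x):=\lim_J\rho_J(x)$ defines a coherent risk measure.

The functions $\langle\cdot,w\rangle-2^{1-J}R$, with $J\in\mathbb N$ and $w\in W_J$, are minorants of $\rho$ on $RB$, and their supremum there is $\rho$. By Proposition \ref{p:fatou}, $\rho$ is boundedly $\sigma_s$-lower semi-continuous. It has the Fatou property, since bounded convergence in measure implies weak$^\ast$ convergence.

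{\it Step 3.} Let $D_{jk}:=E_{j1}\cup\dots\cup E_{jk}$, and consider the simple functions
\[
u_{jk}:=2\cdot1_{D_{jk}}+2^j1_{T_{jk}}.
\]
We have $\langle u_{jk},w_{jm}\rangle\ge1$ for all $m$, by the first summand if $m\le k$ and by the second if $m>k$. The values of $u_{jk}$ are $\mathcal S_j$-measurable, so independence gives $\langle u_{jk},w\rangle\ge1$ for all $w\in W_J$ with $J\ge j$. Hence $\rho_s(-u_{jk})\le-1$, and
\[
\rho^\ast(y)\ge t\big(1-\langle u_{jk},y\rangle\big)\quad\text{for all }t>0\text{ and }y\in L^0(L^1(\nu)).
\]
Since $\nu(D_{jk})\le2^{-j}$ and $\nu(T_{jk})=1/k$, the integrability of $y(\omega)$ implies
\[
\lim_{j\to\infty}\limsup_{k\to\infty}|\langle u_{jk},y\rangle|=0\quad\text{a.e.}
\]
Consequently $\rho^\ast(y)=+\infty$.

Finally, suppose only that neither measure is purely atomic. Carry out the construction on the atomless parts $\Omega_0$ and $S_0$, with normalized measures. Use $\rho(x|_{S_0})$ on $\Omega_0$ and $\int x\,d\nu$ on $\Omega\setminus\Omega_0$. This is a coherent risk measure with the Fatou property. Step 3, with $u_{jk}$ extended by zero, shows that its conjugate is always $+\infty$ on $\Omega_0$.
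\end{proof}

\begin{remark}
Let $\mu$ be atomless. For Lipschitz convex functions, balls suffice for $(\ell^\infty,\ell^1)$ by Lemma \ref{l:lipschitz}, but not for $(L^\infty[0,1],L^1[0,1])$ by Theorem \ref{t:risk}. We do not have a characterization of all dual pairs for which they suffice in the Lipschitz class.
\end{remark}

\end{document}
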